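\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tF}{\mathrm{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the Han--Zhang theorem on Varimax\\ with a growing number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Varimax selects a basis of an estimated factor space by making fourth powers large. Rohe and Zeng \cite{RZ} showed that this classical rule recovers independent leptokurtic factors. In their discussion of that work, Han and Zhang \cite{HZ} let the number of factors grow and the excess kurtosis shrink, and gave sample sizes at which Varimax succeeds and at which it fails. This note derives both halves of their theorem from one elementary estimate.

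The model is that of \cite{HZ}. The entries of $Z\in\bbR^{n\times k}$ are i.i.d., with
\begin{equation*}
\bbE Z_{ij}=\bbE Z_{ij}^3=0,\qquad \bbE Z_{ij}^2=1,\qquad \bbE Z_{ij}^4=\kappa\in(3,C_0],\qquad
\bbE e^{\lambda Z_{ij}}\le e^{c\lambda^2}\quad(\lambda\in\bbR).
\end{equation*}
The constants $c$ and $C_0$ are fixed, while $k$ and the law of the entries may vary with $n$. One observes $\hat Z=ZR^*$ for an unknown element $R^*$ of the orthogonal group $\cO(k)$. Write $\|\cdot\|_4$ for the entrywise $\ell_4$ norm, and let $\hat R$ be any maximizer of $\|\hat ZR^\top\|_4^4$ over $R\in\cO(k)$. Its error, modulo the group $\cP(k)$ of signed permutation matrices, is
\begin{equation*}
\dist(R^*,\hat R)=k^{-1/2}\min_{P\in\cP(k)}\|\hat RR^{*\top}-P\|_\tF .
\end{equation*}

\begin{Theorem}\label{thm:main}
Fix $\delta\in(0,1/2]$. There is a constant $L=L(\delta,c,C_0)$ for which the following hold.
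\begin{itemize}
\item If $n\ge L\max\left\{\frac{k\log n}{(\kappa-3)^2},\frac{k^2}{\kappa-3}\right\}$, then
\begin{equation*}
\bbP\left(\dist(R^*,\hat R)\ge\delta\right)\le 4/n.
\end{equation*}
\item If $k<n\le 10^{-6}k^2/\kappa$, then
\begin{equation*}
\lim_{n,k\to\infty}\bbP\left(\dist(R^*,\hat R)\ge\delta\right)=1.
\end{equation*}
\end{itemize}
\end{Theorem}

This is \cite[Theorem 1]{HZ} with the implicit constants displayed, and with $k^2$ in place of $k^2\log^2n$ in the sufficient condition. The second hypothesis is written $k<n\lesssim k^2$ in \cite{HZ}. The constant there cannot be arbitrary: for fixed $\kappa$, the first part gives recovery when $n$ is a large multiple of $k^2$.

From \cite{HZ} we keep the comparison of a population gap with a uniform deviation, and the idea of building a bad rotation by orthogonalizing data points. The failure argument in the arXiv version of \cite{HZ} is carried out for $n\lesssim k^2/\log^2n$. It treats the sample fourth moment as $O(\log^2n)$-Lipschitz in the direction, which is not valid when $n\log^2n=o(k^2)$, since that moment is at least about $k^2/n$ in the direction of a data point. We need no separate local estimate, because our deviation bound (Lemma \ref{lm:deviation}) has leading constant one. Its proof clips the fourth powers at a level set by the inner products between data points. What is clipped off is then controlled by a row sum of a Gram matrix.

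Related estimates are known through deeper tools. Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} obtain the sharp order of the deviation by generic chaining. Their result would also remove the factor $\log^2n$, but it leaves the leading constant unspecified. A one-sided bound with constant one can be drawn from the matrix deviation inequality \cite{LMPV}, which rests on majorizing measures. For a single direction, failure of kurtosis maximization below $k^2$ samples is studied by Auddy and Yuan \cite{AY}. Separating large from small coefficients is a standard device \cite{ALPT,V11}, and our row-sum step is Bombieri's form of Bessel's inequality \cite{Bom}, applied to tensor squares. Versions of Lemma \ref{lm:gap} appear in \cite[Lemma 6]{ZYLWM} and \cite{HZ}; we prove it by the method of Hoffman and Wielandt \cite{HW}. None of these results is assumed below. We quote only Birkhoff's theorem and the volume bound for nets.

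\begin{proof}[Proof of Theorem \ref{thm:main}]
The letter $C$ denotes constants depending only on $c$ and $C_0$. Let $z_1,\dots,z_n$ be the rows of $Z$. For $a\in\bbR^k$, and for a $k\times k$ matrix $A$ with rows $a_1,\dots,a_k$, put
\begin{equation*}
f(a)=\sum_{i=1}^n\ip{a}{z_i}^4,\qquad
F(A)=\|ZA^\top\|_4^4=\sum_{j=1}^kf(a_j),\qquad
\Delta=\sup_{\|a\|_2=1}|f(a)-\bbE f(a)|.
\end{equation*}
Thus $\hat A=\hat RR^{*\top}$ maximizes $F$ over $\cO(k)$. For a fixed unit vector $a$, expanding the fourth power gives
\begin{equation}\label{eq:mean}
\bbE f(a)=n\left(3+(\kappa-3)\|a\|_4^4\right)\le\kappa n.
\end{equation}
We use three lemmas, proved afterwards. The third is a form of Bernstein's inequality and serves only to prove the second.

\begin{Lemma}\label{lm:gap}
Every $A\in\cO(k)$ satisfies $\min_{P\in\cP(k)}\|A-P\|_\tF^2\le2\left(k-\|A\|_4^4\right)$.
\end{Lemma}

\begin{Lemma}\label{lm:deviation}
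If $k<n$, then with probability at least $1-4/n$,
\begin{equation*}
\Delta\le k^2+C\left(\sqrt{nk\log n}+k^{3/2}\log^2n\right).
\end{equation*}
\end{Lemma}

\begin{Lemma}\label{lm:bernstein}
Let $s,\sigma,t>0$, and let $X_1,\dots,X_m$ be i.i.d.\ with $\bbE[X_1^2e^{|X_1|/s}]\le\sigma^2$. With probability at least $1-2e^{-t}$, we have $\left|\sum_i(X_i-\bbE X_i)\right|\le2\sigma\sqrt{mt}+st$.
\end{Lemma}

Consider first the sufficient condition. By optimality and \eqref{eq:mean},
\begin{equation*}
0\le F(\hat A)-F(I)\le2k\Delta-n(\kappa-3)\left(k-\|\hat A\|_4^4\right).
\end{equation*}
Take $L\ge C_0$, so that $k<n$. Comparing $\log^2n$ with $\sqrt k$ shows that $k^{3/2}\log^2n\le k^2+\log^8n\le k^2+C\sqrt n$. Hence Lemmas \ref{lm:gap} and \ref{lm:deviation} give, with probability at least $1-4/n$,
\begin{equation*}
\dist(R^*,\hat R)^2\le\frac{4\Delta}{n(\kappa-3)}
\le\frac{C}{\kappa-3}\left(\frac{k^2}{n}+\sqrt{\frac{k\log n}{n}}\right)
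\le C\left(L^{-1}+L^{-1/2}\right).
\end{equation*}
This is less than $\delta^2$ once $L$ is large enough.

Now let $k<n\le10^{-6}k^2/\kappa$ and $k\to\infty$. We show that $F$ reaches about $k^3/3$ on $\cO(k)$, but cannot much exceed $k^3/4$ near $\cP(k)$.
\begin{itemize}
\item \emph{A large value of $F$.} Apply Gram--Schmidt to $z_1,\dots,z_k$: set $\Pi_j=I-\sum_{l<j}q_lq_l^\top$ and $q_j=\Pi_jz_j/\|\Pi_jz_j\|_2$. (If $\Pi_jz_j=0$, normalize the first nonzero column of $\Pi_j$ instead.) The projection $\Pi_j$ has rank $r_j=k-j+1$ and is independent of $z_j$. Given $\Pi_j$, the variable $w_j=\ip{q_j}{z_j}^2=z_j^\top\Pi_jz_j$ therefore has mean $r_j$ and variance $2r_j+(\kappa-3)\sum_l(\Pi_j)_{ll}^2\le\kappa k$. So $\bbE\|w-r\|_2^2\le\kappa k^2$, whereas $\|r\|_2^2\ge k^3/3$. The orthogonal matrix $Q$ with rows $q_j$ has $F(Q)\ge\sum_jw_j^2$, and Markov's inequality yields
\begin{equation}\label{eq:large}
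F(\hat A)^{1/4}\ge\|w\|_2^{1/2}\ge\left(3^{-1/4}-o_\bbP(1)\right)k^{3/4}.
\end{equation}

\item \emph{Values of $F$ near $\cP(k)$.} Let $A\in\cO(k)$ and $P\in\cP(k)$ satisfy $\|A-P\|_\tF^2\le k/4$. Write $A=D+H$, where $D$ keeps the entries of $A$ on the support of $P$. The columns of $ZD^\top$ are those of $Z$, permuted and scaled by numbers in $[-1,1]$, so $F(D)\le F(I)$. The rows $h_j$ of $H$ have length at most one, so $\sum_j\|h_j\|_2^4\le\|H\|_\tF^2\le k/4$. By homogeneity and \eqref{eq:mean}, $F(H)\le(\kappa n+\Delta)k/4$. The triangle inequality in $\ell_4$ now gives, for all such $A$ at once,
\begin{equation}\label{eq:small}
F(A)^{1/4}\le F(I)^{1/4}+\left(\frac{(\kappa n+\Delta)k}{4}\right)^{1/4}
\le\left(10^{-3/2}+\Big(\frac{1+10^{-6}}{4}\Big)^{1/4}+o_\bbP(1)\right)k^{3/4}.
\end{equation}
In the last step, $F(I)=\sum_{i,j}Z_{ij}^4$ has mean $\kappa nk\le10^{-6}k^3$ and variance at most $Cnk$, while $\Delta\le(1+o_\bbP(1))k^2$ by Lemma \ref{lm:deviation}.
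\end{itemize}
The constant in \eqref{eq:large} exceeds $0.75$, and the one in \eqref{eq:small} is below $0.74$. With probability tending to one, therefore, $\dist(R^*,\hat R)>1/2\ge\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gap}]
The matrix $B=(A_{ij}^2)$ is doubly stochastic, so by Birkhoff's theorem \cite{Bir} it is a convex combination of permutation matrices. Hence some permutation $\pi$ satisfies
\begin{equation*}
\|A\|_4^4=\ip{B}{B}\le\sum_iB_{i\pi(i)}\le\sum_i|A_{i\pi(i)}|=\ip{A}{P},
\end{equation*}
where $P\in\cP(k)$ carries the signs of the entries $A_{i\pi(i)}$. Finally, $\|A-P\|_\tF^2=2k-2\ip{A}{P}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:deviation}]
For a unit vector $a$, the variable $Y=\ip{a}{z_1}$ satisfies $\bbE e^{\lambda Y}\le e^{c\lambda^2}$. Put $b=16c$. Averaging over $\lambda\sim N(0,4/b)$ gives
\begin{equation}\label{eq:subg}
\bbE e^{2Y^2/b}\le\sqrt2,\qquad\text{and hence}\qquad\bbE\left[(Y^4+Y^8)e^{Y^2/b}\right]\le C.
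\end{equation}
Each $\ip{z_i}{z_j}$ is a sum of $k$ i.i.d.\ terms $Z_{il}Z_{jl}$, and $\bbE e^{2|Z_{il}Z_{jl}|/b}\le\sqrt2$ by \eqref{eq:subg} and Cauchy--Schwarz. Apply Lemma \ref{lm:bernstein} with $s=b$ and $t=3\log n$. For a suitable constant $C_1\ge b$, with probability at least $1-2/n$,
\begin{equation}\label{eq:gram}
\left|\ip{z_i}{z_j}-k\mathbf 1_{\{i=j\}}\right|\le\mu:=C_1\sqrt k\log n\qquad\text{for all }i,j.
\end{equation}
We split $f=g+h$ at the deterministic level $\mu^2$:
\begin{equation*}
g(a)=\sum_{i=1}^n\min\left\{\ip{a}{z_i}^4,\mu^2\right\},\qquad
h(a)=\sum_{i=1}^n\left(\ip{a}{z_i}^4-\mu^2\right)_+.
\end{equation*}
\begin{itemize}
\item \emph{The excess $h$.} Assume \eqref{eq:gram}, and let $a$ be any unit vector with $h(a)>0$. Let $S=\{i:\ip{a}{z_i}^4>\mu^2\}$, and let $T$ be the matrix with rows $z_i\otimes z_i$, $i\in S$. The entries of $TT^\top$ are $\ip{z_i}{z_j}^2$, and its top eigenvalue is at most its largest row sum. Thus
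\begin{equation*}
h(a)+|S|\mu^2=\sum_{i\in S}\ip{a}{z_i}^4=\|T(a\otimes a)\|_2^2\le(k+\mu)^2+|S|\mu^2.
\end{equation*}
The terms $|S|\mu^2$ cancel, so $0\le h\le(k+\mu)^2$ on the whole sphere. For the mean, \eqref{eq:subg} and $\mu\ge b\log n$ give $\bbE h(a)\le n\,\bbE[Y^4e^{(Y^2-\mu)/b}]\le C$.

\item \emph{The clipped sum $g$.} The variable $X=\min\{Y^4,\mu^2\}$ is at most $\mu Y^2$, so $\bbE[X^2e^{X/(b\mu)}]\le\bbE[Y^8e^{Y^2/b}]\le C$. The unit sphere has an $n^{-3}$-net $\cN$ with at most $(1+2n^3)^k\le n^{5k}$ points \cite[Lemma 5.2]{V12}. By Lemma \ref{lm:bernstein} with $s=b\mu$ and $t=6k\log n$, with probability at least $1-2/n$,
\begin{equation*}
\max_{a\in\cN}|g(a)-\bbE g(a)|\le C\left(\sqrt{nk\log n}+\mu k\log n\right).
\end{equation*}
\end{itemize}
Under \eqref{eq:gram}, $f$ is Lipschitz on the sphere with constant $4\sum_i\|z_i\|_2^4\le4n(k+\mu)^2\le Cn^3$, and $\bbE f$ is $Cn$-Lipschitz by \eqref{eq:mean}. Passing from $\cN$ to the sphere therefore costs at most $C$. With probability at least $1-4/n$ we obtain
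\begin{equation*}
\Delta\le(k+\mu)^2+C\left(\sqrt{nk\log n}+\mu k\log n+1\right),
\end{equation*}
and substituting the value of $\mu$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:bernstein}]
For $0<\lambda\le1/s$, the inequality $e^x\le1+x+x^2e^{|x|}$ gives $\bbE e^{\pm\lambda(X_1-\bbE X_1)}\le e^{\lambda^2\sigma^2}$. By Markov's inequality, $|\sum_i(X_i-\bbE X_i)|$ exceeds $\lambda m\sigma^2+t/\lambda$ with probability at most $2e^{-t}$. Choose $1/\lambda=s+\sigma\sqrt{m/t}$.
\end{proof}

\end{document}
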